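\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,fullpage,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sphere}{\mathbb{S}_p}
\newcommand{\net}{\mathcal{N}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\HNN}{\mathcal{H}_{\mathrm{NN}}(R;\theta_1)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Regret Bound\\ for Deep Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
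\maketitle

\begin{abstract}
Chen, Minasyan, Lee and Hazan showed that online gradient descent on a wide, deep ReLU network has small regret against a ball of networks around the random initialization, and that this ball can fit arbitrary labels on $k$ separated inputs. Their argument rests on the perturbation and convergence theory of Allen-Zhu, Li and Song, which carries most of the difficulty.

We give a short proof from textbook facts. A sign symmetry lets us treat the activation pattern as independent of the weights, after which one chi-square moment computation controls both the forward and the backward perturbation. Interpolation follows from the Taylor series of the arcsine and a contraction. We keep the original width, radius, step size and failure probability. Read literally, the interpolation claim needs two qualifications. We prove it with them and show that neither can be dropped.
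\end{abstract}

\section{Introduction}

Near a random initialization, a wide neural network is almost an affine function of its weights. \citet{chen2021} used this to bring deep networks within reach of online convex optimization. Their main result, Theorem 3.1 of the arXiv version, concerns ReLU networks of depth $H$ and width $m$ whose weights lie in a small ball around the initialization. It bounds the regret of online gradient descent against the best network in the ball, for adversarial inputs and convex losses. It also asserts that the ball is expressive enough to interpolate $k$ separated points. All bounds are polynomial in the depth.

Their proof imports two substantial results. Regret comes from the gradient perturbation bound of \citet[Lemma A.5]{gao2019}, which builds on \citet{als2019}. Interpolation comes from the global convergence theorem for gradient descent of \citet[Theorem 1]{als2019}. We prove the theorem without either, in three moves:
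\begin{itemize}
\item We remove the dependence between weights and activation patterns by a sign symmetry. What remains is a product of independent Gaussian matrices, and one moment computation gives both estimates that we need for it.
\item We bound these products for all nearby activation patterns at once. The effect of perturbing the weights is then described by two linear recursions, one forward and one backward, with the same coefficient matrices.
\item We find the interpolating network as the fixed point of a contraction on $\R^k$. No training trajectory has to be analyzed.
\end{itemize}
Most of the individual devices are known, and Section~\ref{sec:related} credits them. Our contribution is the short route that they form together. The result is Theorem~\ref{thm:main}, and the appendices contain its entire proof.

\subsection{The interpolation dimension: two qualifications}

Let $\sphere$ be the unit sphere of $\R^p$. The following notion is from \citet{chen2021}.

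\begin{definition}
A class $\mathcal H$ of maps $\sphere\to\R^d$ \textbf{interpolates} $x_1,\dots,x_k$ if
\[
\inf_{g\in\mathcal H}\sum_{j=1}^k\|g(x_j)-y_j\|^2=0\qquad\text{for all }y_1,\dots,y_k\in[-1,1]^d .
\]
It has \textbf{interpolation dimension} at least $k$, written $\mathcal I_\gamma(\mathcal H)\ge k$, if it interpolates every set of $k$ points that is $\gamma$-separated, meaning $\|x_j-x_l\|\ge\gamma$ for $j\ne l$.
\end{definition}

The original theorem claims $\mathcal I_\gamma\ge k$ with high probability. This literal claim fails in two situations (Proposition~\ref{prop:limits}).
\begin{enumerate}
\item When $H=1$, the odd part of the network is linear in the input, so antipodal pairs cannot be labeled freely. We call a set of $k$ points \emph{admissible} if it is $\gamma$-separated and, in the case $H=1$ only, also satisfies $\|x_j+x_l\|\ge\gamma$ for $j\neq l$. For $H\ge2$ this adds no restriction.
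\item The original proof fixes the data before drawing the initialization, while the definition lets the data depend on it. When $p$ is large, some inputs have an initial output too large to be corrected within the stated radius.
\end{enumerate}
We prove the statement for fixed inputs at the original radius, for every $p$. We also prove the stronger statement for all inputs at once. It holds at the original radius when $p\le c\,k^4\log m/\gamma$, and for every $p$ if the radius is multiplied by $\sqrt p$. The regret bound needs no qualification.

\subsection{Related work}\label{sec:related}

\paragraph{Perturbation of deep ReLU networks.}
Estimates polynomial in the depth go back to \citet{als2019} and \citet{zou2020}. From the former we keep two elementary devices: masks of difference quotients, and counting sign changes by comparison with a threshold. We do not need their bilinear estimates on pairs of sparse vectors, their splitting of the forward error into $\ell_2$ and $\ell_\infty$ parts, or their convergence analysis. As in \citet{gao2019}, we pass to all inputs through a net of the sphere. Later uniform estimates are due to \citet{xu2024}, with exponential dependence on the depth, and to \citet{zhou2026}, who obtain polynomial dependence by extending the estimates of Zou et al. The step from near linearity to regret is the one used by \citet{cao2019}, \citet{gao2019} and \citet{chen2021}.

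\paragraph{Sign symmetry.}
\citet[Proposition 2]{hanin2020} used sign changes to replace activation patterns by independent Bernoulli masks, and studied moments of the resulting products. Lemma~\ref{lem:sign} restates their observation for events. The closest precedent for our argument is \citet{bartlett2021}. They combine this symmetry with a union bound over sparse changes of the masks and a telescoping of gradient differences. They perturb the input, with bounds that grow at least exponentially in the depth; see \citet{dirksen2025} for sharp results on input gradients. We apply the same combination to the weights, and the moment bound of Lemma~\ref{lem:moment} keeps the depth dependence polynomial.

\paragraph{Conditioning and interpolation.}
Bounding the least eigenvalue of a kernel matrix by a power series and Gershgorin's theorem is a known method \citep{oymak2020,panigrahi2019,nguyen2021}. \citet{karhadkar2024} treat deep networks on separated spherical data, and \citet{benson2020} exhibit simple data sets on which shallow ReLU kernels are singular. Our fixed point step is the classical open mapping argument of \citet{graves1950}.

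\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Parameters carry the Frobenius norm $\|\cdot\|_F$ and its inner product.

\subsection{Deep neural networks}

Let $\sigma(z)=\max(z,0)$. The scalar network with weights $\theta=(\theta^1,\dots,\theta^H)$, $\theta^h\in\R^{m\times m}$, is
\[
x^0=Ax,\qquad z^h=\theta^hx^{h-1},\qquad x^h=\sigma(z^h),\qquad f(\theta;x)=a^\top x^H .
\]
The initial weights are $\theta_1=(W_1,\dots,W_H)$. The entries of $A\in\R^{m\times p}$ and of the $W_h$ are $N(0,2/m)$, those of $a\in\R^m$ are $N(0,1)$, and all are independent. Only $\theta$ is trained.

A \emph{mask} is a diagonal $m\times m$ matrix with entries in $[0,1]$. It is \emph{binary} if its entries are $0$ or $1$. The activation masks are $D_h=\diag\sigma'(z^h)$, where $\sigma'(0)$ may be any number in $[0,1]$. The gradient is the one computed by backpropagation:
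\begin{equation}\label{eq:backprop}
b^H=a,\qquad v^h=D_hb^h,\qquad b^{h-1}=(\theta^h)^\top v^h,\qquad \nabla_{\theta^h}f=v^h(x^{h-1})^\top .
\end{equation}

A network with $d$ outputs consists of $d$ scalar networks $f_i(\theta[i];\cdot)$. The comparator class is
\[
\HNN=\{f(\theta;\cdot):\theta\in B(R)\},\qquad B(R)=\{\theta:\|\theta[i]-\theta_1[i]\|_F\le R\text{ for all }i\le d\}.
\]

\subsection{Online convex optimization}

In round $t$ the learner picks $\theta_t$ and pays $\ell_t(f(\theta_t;x_t))$. The inputs and losses may depend on the initialization and on the learner's choices.

\begin{assumption}\label{ass}
Each $x_t$ lies in $\sphere$, and each $\ell_t:\R^d\to\R$ is convex and $L$-Lipschitz.
\end{assumption}

We use the basic inequality for projected online gradient descent \citep{zinkevich2003}. Let $\Theta$ be compact and convex, let $\eta_t>0$ be nonincreasing, and let $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_tG_t)$ for arbitrary $G_t$ and $\theta_1\in\Theta$. Then for every $\theta^*\in\Theta$,
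\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\langle G_t,\theta_t-\theta^*\rangle\le\frac{\operatorname{diam}(\Theta)^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\|G_t\|_F^2 .
\end{equation}

\subsection{Facts from probability}

The first three facts are standard \citep{vershynin2018}. The fourth is the arc-cosine formula \citep{cho2009}. Here $g,g_*$ are jointly Gaussian, each $N(0,1)$, with correlation $\rho$.
\begin{enumerate}[label=(F\arabic*)]
\item An $m\times n$ standard Gaussian matrix with $n\le m$ has norm at most $3\sqrt m$, except with probability $2e^{-cm}$.
\item (Bernstein) If $|X|\le2(g^2+g_*^2)$ and $\epsilon\le1$, the average of $m$ independent copies of $X$ is within $\epsilon$ of $\E X$, except with probability $2e^{-cm\epsilon^2}$.
\item (Chernoff, Hoeffding) A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Also $\Prob(\mathrm{Bin}(m,1/2)>m/2+t)\le e^{-2t^2/m}$.
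\item The function $\kappa(\rho)=2\E[\sigma(g)\sigma(g_*)]$ satisfies $\kappa(1)=1$ and
\[
\kappa'(\rho)=2\Prob(g>0,\,g_*>0)=1-\frac{\arccos\rho}{\pi}=\frac12+\frac{\arcsin\rho}{\pi}.
\]
\end{enumerate}

\section{Deep online learning: main result}\label{sec:main}

\begin{algorithm}[ht]
\caption{Projected online gradient descent on the network}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Predict $f(\theta_t;x_t)$, and let $\xi_t\in\R^d$ be a subgradient of $\ell_t$ at this prediction.
\STATE Set $G_t[i]=\xi_{t,i}\nabla f_i(\theta_t[i];x_t)$ for $i\le d$, and $\theta_{t+1}=\Pi_{B(R)}(\theta_t-\eta_tG_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The theorem includes a multiplier $\lambda$ for the radius. The setting of \citet{chen2021} is $\lambda=1$.

\begin{theorem}\label{thm:main}
For any $C_0,C_1>0$ there are $C_2,C,c>0$ with the following property. Suppose that $0<\gamma\le C_0/H$, that $1\le\lambda\le\sqrt p$, and that
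\[
R=\lambda\,\frac{C_1k^3\log m}{\gamma\sqrt m},\qquad m\ge C_2\,\frac{p^{3/2}(k^{24}H^{12}\log^8m+d)^{3/2}}{\gamma^8}.
\]
Then each of the following holds with probability at least $1-de^{-c\log^2m}$ over the initialization.
\begin{enumerate}[label=(\alph*)]
\item For all $T$ and all inputs and losses satisfying Assumption~\ref{ass}, Algorithm~\ref{alg} with $\eta_t=\frac{2R\sqrt d}{LH\sqrt m}\,t^{-1/2}$ satisfies
\begin{multline*}
\sum_{t=1}^T\ell_t(f(\theta_t;x_t))-\min_{g\in\HNN}\sum_{t=1}^T\ell_t(g(x_t))\\
\le C\log^2m\left(\frac{\lambda k^3LH\sqrt{dT}}{\gamma}+\frac{\lambda^{4/3}k^4LH^{7/3}\sqrt d\,T}{\gamma^{4/3}m^{1/6}}\right).
\end{multline*}
\item The class $\HNN$ interpolates a given admissible set, fixed before the initialization.
\item If $p\le c\lambda^2k^4\log m/\gamma$, and in particular if $\lambda=\sqrt p$, the class interpolates all admissible sets. For $H\ge2$ this says that $\mathcal I_\gamma(\HNN)\ge k$.
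\end{enumerate}
\end{theorem}

For $\lambda=1$, part (a) is the original regret bound with $H^{7/3}$ in place of $H^{5/2}$. The interpolation in (b) and (c) is exact. The next proposition, which is not used in the proof, shows that both qualifications are necessary, and that the power of $p$ in (c) is the right one.

\begin{proposition}\label{prop:limits}
\begin{enumerate}[label=(\roman*)]
\item Let $H=1$ and $p\ge2$. There are six $1$-separated points that $\HNN$ does not interpolate, whatever the width, radius and initialization.
\item In Theorem~\ref{thm:main} take $H=2$, $k=d=1$, $m=p^2$ and a fixed $\gamma\le\min(1,C_0)/2$. Let $1\le\lambda\le c\sqrt p/\log m$, where $c>0$ is small in terms of $\gamma$ and $C_1$. With probability tending to one as $p\to\infty$, some $x\in\sphere$ has $f(\theta;x)\ge1$ for all $\theta\in B(R)$. This single point is then not interpolated.
\end{enumerate}
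\end{proposition}

\section{Networks with fixed masks}\label{sec:masks}

We first study the network with its activation masks replaced by fixed ones. A \emph{pattern} is a sequence $D=(D_1,\dots,D_H)$ of binary masks. A \emph{sign change} is a map
\[
W_h\mapsto S_hW_hS_{h-1}\quad(1\le h\le H),\qquad a\mapsto S_Ha,\qquad A\mapsto A,
\]
where $S_0=I$ and $S_1,\dots,S_H$ are diagonal with entries $\pm1$. For events that sign changes preserve, the true pattern may be treated as uniform and independent of the weights.

\begin{lemma}\label{lem:sign}
Fix $x\in\sphere$. Let $\Omega_D$ be the event that at $(\theta_1,x)$ no coordinate of any $z^h$ vanishes and the activation pattern is $D$. If each event $\bad_D$ is invariant under sign changes, then
\[
\Prob\Big(\bigcup_D(\Omega_D\cap\bad_D)\Big)\le2^{-Hm}\sum_D\Prob(\bad_D).
\]
\end{lemma}

With the masks fixed, we need only the following two tail bounds.

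\begin{lemma}\label{lem:moment}
Let $1\le j\le h\le H$, and let $E_j,\dots,E_h$ be deterministic binary masks with $\tr E_i\le m/2+2m/H$ for $j<i<h$. Put $M=E_hW_hE_{h-1}\cdots W_{j+1}E_j$, with $M=E_j$ if $j=h$. There is an absolute constant $C_*\ge1$ such that for every integer $1\le q\le m/H$,
\[
\Prob\big(\|M^\top a\|^2>C_*(\tr E_j+q)\big)\le e^{-q},\qquad \Prob\big(\|M\|^2>C_*m/q\big)\le e^{-q}.
\]
\end{lemma}

\section{Deep networks near initialization}\label{sec:deep}

This section concerns one scalar network under the hypotheses of Theorem~\ref{thm:main}. From now on $C,c$ denote positive constants that depend only on $C_0,C_1$ and may change from line to line. If $C_0>1$, dividing $\gamma$ and $C_1$ by $C_0$ preserves $R$ and admissibility and changes only constants. So we assume $\gamma\le1/H$. Then $m\ge C_2$, and by choosing $C_2$ last we may take $m$ larger than any constant. With $\epsilon=\sqrt{p/m}\,\log m$ we have $R\le C_1k^3\epsilon/\gamma$, and the width condition gives
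\begin{equation}\label{eq:params}
pH^{12}\log^8m\le m^{2/3},\qquad \epsilon\le\frac{\gamma^4}{k^{18}H^9\log^5m},\qquad \frac1{\sqrt m}\le R\le\frac{\gamma^3}{k^{15}H^9\log^5m}.
\end{equation}
``With high probability'' means with probability at least $1-e^{-c\log^2m}$.

Fix a $(1/m)$-net $\net\subset\sphere$ with $|\net|\le(3m)^p$, and for $x\in\sphere$ let $\bar x$ be a nearest point of $\net$. Define the feature vector
\[
\phi(x)=\nabla f(\theta_1;\bar x).
\]

\paragraph{Proof structure.} Theorem~\ref{thm:main} follows from three statements.
\begin{enumerate}
\item \textbf{initialization:} norms and separation survive through the layers (Lemma~\ref{lem:init}).
\item \textbf{stability:} the gradient stays near $\phi(x)$ on $B(R)$, which gives the regret bound (Lemma~\ref{lem:stable}).
\item \textbf{conditioning:} the features of an admissible set are well conditioned, which together with stability gives interpolation (Lemma~\ref{lem:gram}).
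\end{enumerate}

\begin{lemma}\label{lem:init}
With high probability $\|A\|,\|W_1\|\le5$, $\|a\|\le3\sqrt m$, and the following hold for all $x,x_*\in\sphere$. Let $x^h,z^h,v^h$ be computed at $(\theta_1,\bar x)$ and $x_*^h,v_*^h$ at $(\theta_1,\bar x_*)$, and let $\rho_h$ be the cosine of the angle between $x^h$ and $x_*^h$.
\begin{enumerate}[label=(\roman*)]
\item $1\le\|x^h\|\le2$ for $0\le h\le H$, and no coordinate of any $z^h$ vanishes.
\item If $\|x-x_*\|\ge\gamma$, then $\rho_h\le1-\gamma^2/32$ for $0\le h\le H$. If $\|x+x_*\|\ge\gamma$, then $\rho_0\ge-1+\gamma^2/32$.
\item $\big|\frac2m\langle v^H,v_*^H\rangle-\kappa'(\rho_{H-1})\big|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $\delta=CH^{7/3}R^{1/3}\sqrt{m\log m}$ for a large enough constant $C$. With high probability, for all $x\in\sphere$ and $\theta,\theta'\in B(R)$,
\begin{gather}
\|\phi(x)\|_F\le CH\sqrt m,\qquad \|\nabla f(\theta;x)-\phi(x)\|_F\le\delta,\qquad |f(\theta_1;x)-f(\theta_1;\bar x)|\le1,\label{eq:stable}\\
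|f(\theta;x)-f(\theta';x)-\langle\phi(x),\theta-\theta'\rangle|\le\delta\|\theta-\theta'\|_F.\label{eq:linear}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:gram}
On the event of Lemma~\ref{lem:init}, every admissible set $x_1,\dots,x_k$ satisfies
\[
\big(\langle\phi(x_j),\phi(x_l)\rangle\big)_{j,l\le k}\succeq\nu^2I,\qquad\text{where }\nu=c\sqrt{m\gamma/k}.
\]
\end{lemma}

\section{Conclusion and future work}

Both halves of the theorem come from the stability of the gradient, and that stability comes from a sign symmetry and a moment computation. We have kept the original powers of $k$, $H$ and $1/\gamma$ in the width, although the proof uses \eqref{eq:params} with room to spare. It would be interesting to know the least width and radius at which the two conclusions hold together.

\appendix

\section{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
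By a union bound, the conclusions of Lemmas~\ref{lem:init}--\ref{lem:gram} hold for all $d$ scalar networks, except with probability $de^{-c\log^2m}$. By \eqref{eq:params}, $\delta\le C\gamma\sqrt m/(k^5\log m)$. Hence $\delta\le\sqrt m$ and $\sqrt k\,\delta\le\nu/2$.

\medskip\noindent\emph{Regret.}
Fix $\theta^*\in B(R)$. By \eqref{eq:stable} and \eqref{eq:linear}, for every $i$,
\[
\big|f_i(\theta_t[i];x_t)-f_i(\theta^*[i];x_t)-\langle\nabla f_i(\theta_t[i];x_t),\theta_t[i]-\theta^*[i]\rangle\big|\le2\delta\cdot2R.
\]
Since $\ell_t$ is convex and $\|\xi_t\|_1\le\sqrt d\,\|\xi_t\|\le\sqrt d\,L$,
\[
\ell_t(f(\theta_t;x_t))-\ell_t(f(\theta^*;x_t))\le\langle\xi_t,f(\theta_t;x_t)-f(\theta^*;x_t)\rangle\le\langle G_t,\theta_t-\theta^*\rangle+4L\sqrt d\,\delta R.
\]
The set $B(R)$ has diameter $2R\sqrt d$, and $\|G_t\|_F\le CLH\sqrt m$ by \eqref{eq:stable}. So \eqref{eq:ogd} bounds the regret by $CLHR\sqrt{dmT}+4L\sqrt d\,\delta RT$. Substituting $R$ and $\delta$ gives (a).

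\medskip\noindent\emph{Interpolation.}
The output coordinates have separate parameters, so consider one scalar network. Let $x_1,\dots,x_k$ be admissible and let $y\in[-1,1]^k$. Put $F(\theta)=(f(\theta;x_j))_{j\le k}$, and let $\Phi$ be the linear map with rows $\phi(x_j)$. By Lemma~\ref{lem:gram}, $\Phi$ has a right inverse $\Phi^+$ of norm at most $1/\nu$. For $w\in\R^k$ with $\|w\|\le\nu R$, the point $\theta_1+\Phi^+w$ lies in $B(R)$, and we set
\[
\Psi(w)=w+y-F(\theta_1+\Phi^+w).
\]
By \eqref{eq:linear}, $\|\Psi(w)-\Psi(w')\|\le\sqrt k\,\delta\|\Phi^+(w-w')\|_F\le\frac12\|w-w'\|$. If $\|\Psi(0)\|\le\nu R/2$, then $\Psi$ maps its domain into itself and has a fixed point $w$. That point satisfies $F(\theta_1+\Phi^+w)=y$.

It remains to bound $\Psi(0)=y-F(\theta_1)$. Put
\[
\beta=\frac{\nu R}{2\sqrt k}\ge\frac{c\lambda k^2\log m}{\sqrt\gamma}\ge4.
\]
It suffices that $|f(\theta_1;\bar x_j)|\le\beta/2$ for all $j$, since \eqref{eq:stable} then gives $|y_j-f(\theta_1;x_j)|\le2+\beta/2\le\beta$. At a fixed net point, given $A$ and $\theta_1$, the output $a^\top x^H$ is $N(0,\|x^H\|^2)$. So the probability that $\|x^H\|\le2$ and $|a^\top x^H|>\beta/2$ is at most $2e^{-\beta^2/32}$. A union bound over the $k$ points $\bar x_j$ and the $d$ networks proves (b). Under the hypothesis of (c) we have $|\net|\le(3m)^p\le e^{\beta^2/64}$, so the union bound extends to all of $\net$. This proves (c).
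\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(i) Since $\sigma(z)-\sigma(-z)=z$, each scalar network satisfies $f(\theta;x)-f(\theta;-x)=a^\top\theta^1Ax$. Take a regular hexagon $\pm x_1,\pm x_2,\pm x_3$ with $x_1+x_2+x_3=0$. Then $\sum_j\big(f(\theta;x_j)-f(\theta;-x_j)\big)=0$ for every $\theta$. Labels $1$ at $x_j$ and $-1$ at $-x_j$ would require this sum to approach $6$.

(ii) The width condition holds for large $p$. Take a $\frac12$-separated subset of $\sphere$ with $N\ge e^{cp}$ points, and consider the vectors $x^H$ at their nearest net points. By Lemma~\ref{lem:init}, with high probability these have norms in $[1,2]$ and cosines at most $1-\gamma^2/32$. Their mutual distances are then at least $\gamma/4$. Condition on $A,\theta_1$ with this property. Sudakov's inequality states that $\E\max\langle a,w\rangle\ge cr\sqrt{\log N}$ for any $N$ vectors $w$ at mutual distances at least $r$ \citep{vershynin2018}. The maximum is $2$-Lipschitz in $a$, so its variance is at most $4$. Hence, with probability tending to one, some $x\in\net$ has $f(\theta_1;x)\ge c\gamma\sqrt p$. By Lemma~\ref{lem:stable}, moving within $B(R)$ changes this value by at most $C\sqrt m\,R\le C\lambda\log m/\gamma$. By the hypothesis on $\lambda$, that is less than half of the value.
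\end{proof}

\section{Proofs for Section \ref{sec:masks}}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
The sign changes form a group of order $2^{Hm}$ that preserves the law of the initialization. Take one other than the identity, and let $h$ be the first layer with $S_h\ne I$. It leaves $x^{h-1}$ unchanged and replaces $z^h$ by $S_hz^h$, so it moves every point of $\Omega_D$ out of $\Omega_D$. The $2^{Hm}$ images of $\Omega_D\cap\bad_D$ are therefore disjoint. They have equal probability and lie in $\bad_D$. Thus $\Prob(\Omega_D\cap\bad_D)\le2^{-Hm}\Prob(\bad_D)$, and we sum over $D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $n_i=\tr E_i$. We have $\|E_ha\|^2\sim\chi^2_{n_h}$, and $\|E_iW_{i+1}^\top w\|^2\sim\frac2m\|w\|^2\chi^2_{n_i}$ for each fixed $w$. So $\|M^\top a\|^2$ is distributed as $(2/m)^{h-j}\prod_{i=j}^h\chi^2_{n_i}$, with independent factors. Since $\E(\chi^2_n)^q=n(n+2)\cdots(n+2q-2)\le(n+2q)^q$,
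\[
\big(\E\|M^\top a\|^{2q}\big)^{1/q}\le(n_j+2q)\prod_{i=j+1}^h\frac{2(n_i+2q)}m\le6e^8(n_j+2q).
\]
Here the factor $i=h$ is at most $6$, and each of the others is at most $1+8/H$.

Next let $w$ be a top left singular vector of $M$. Then $\|M^\top a\|\ge\|M\|\,|\langle w,a\rangle|$. Given $M$, the variable $\langle w,a\rangle$ is $N(0,1)$, with $2q$-th moment $(2q-1)!!\ge(q/e)^q$. Hence
\[
\big(\E\|M\|^{2q}\big)^{1/q}\le\frac eq\big(\E\|M^\top a\|^{2q}\big)^{1/q}\le\frac{18e^9m}{q}.
\]
Markov's inequality gives both claims with $C_*=18e^{10}$.
\end{proof}

\section{Proofs for Section \ref{sec:deep}}

\begin{proof}[Proof of Lemma \ref{lem:init}]
The bounds on $A$, $W_1$ and $a$ follow from (F1). Fix two net points. Given the preceding layers, and provided their outputs are nonzero, each of
\[
\tfrac12\langle x^0,x_*^0\rangle,\qquad \frac{\langle x^h,x_*^h\rangle}{\|x^{h-1}\|\,\|x_*^{h-1}\|},\qquad \tfrac2m\langle v^H,v_*^H\rangle
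\]
is an average of the kind in (F2). The means are $\langle\bar x,\bar x_*\rangle$, $\kappa(\rho_{h-1})$ and $\kappa'(\rho_{H-1})$. Each average is within $\epsilon$ of its mean, except with probability $2e^{-cp\log^2m}$. There are at most $(H+2)(3m)^{2p}$ of them, so with high probability this holds for all. That includes (iii).

Taking $x_*=x$ gives $2(1-\epsilon)^{h+1}\le\|x^h\|^2\le2(1+\epsilon)^{h+1}$ by induction. So $1\le\|x^h\|\le2$ by \eqref{eq:params}. When $x^{h-1}\neq0$, the coordinates of $z^h$ are almost surely nonzero. This proves (i).

Normalizing the inner products gives $|\rho_0-\langle\bar x,\bar x_*\rangle|\le2\epsilon$ and $|\rho_h-\kappa(\rho_{h-1})|\le2\epsilon$. Put $u=\gamma^2/16$. Then $|\rho_0-\langle x,x_*\rangle|\le2\epsilon+2/m\le u$. So $\|x-x_*\|\ge\gamma$ implies $\rho_0\le1-u$, and $\|x+x_*\|\ge\gamma$ implies $\rho_0\ge-1+u$. By (F4), $\kappa'$ is increasing with values in $[0,1]$. Since $\arccos(1-u)\le\pi\sqrt u$,
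\[
\kappa(1-u)\le1-u\,\kappa'(1-u)\le1-u+u^{3/2}.
\]
As $\kappa$ is increasing and $1$-Lipschitz, induction from $\rho_0\le1-u$ gives
\[
\rho_h\le1-u+h(u^{3/2}+2\epsilon)\le1-u/2\qquad(h\le H).
\]
The last step uses $H\sqrt u\le1/4$ and $2H\epsilon\le u/4$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
We use a bound $K$ on matrix products, a bound $\zeta$ on the forward error, and a bound $s$ on the number of activations that change in one layer:
\[
K=\sqrt{2C_*H},\qquad \zeta=4K\sqrt H\,R,\qquad s=\lceil3m\zeta^{2/3}\rceil .
\]
By \eqref{eq:params}, $\zeta\le1$ and $m^{2/3}\le m\zeta^{2/3}\le s\le m/(H^2\log^2m)$. For a sequence $E$ of masks put
\[
J_{h,j}(E)=W_hE_{h-1}W_{h-1}\cdots W_{j+1}E_j\quad(j<h),\qquad J_{h,h}(E)=I.
\]
The symbols $x^h,z^h,D_h,b^h,v^h$ refer to the network at $(\theta_1,\bar x)$. A mask $E_h$ is \emph{close} if it differs from $D_h$ in at most $s$ entries.

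\medskip\noindent\emph{Step 1: the initialization.}
We claim that with high probability the conclusions of Lemma~\ref{lem:init} hold and, for all $\bar x\in\net$ and $1\le j\le h\le H$:
\begin{enumerate}[label=(E\arabic*)]
\item $\|J_{h,j}(E)\|\le K$ whenever $E_j,\dots,E_{h-1}$ are close;
\item the restriction of $b^h$ to any $s$ coordinates has norm at most $C\sqrt{s\log m}$;
\item at most $2m\zeta^{2/3}$ coordinates of $z^h$ lie in $[-\tau,\tau]$, where $\tau=\zeta^{2/3}/\sqrt m$.
\end{enumerate}

First let $D$ be a deterministic pattern. Define closeness and the vectors $b^h$ from $D$ and \eqref{eq:backprop}, and let $\bad_D$ be the event that (E1) or (E2) fails. A sign change maps $J_{h,j}$ to $S_hJ_{h,j}S_j$ and $b^h$ to $S_hb^h$, so $\bad_D$ is invariant.

Suppose that $\tr D_h\le m/2+m/H$ for all $h$. Then close masks have trace at most $m/2+2m/H$. The norm in (E1) is convex in each single entry of $E$, so it suffices to check close binary masks, of which there are at most $(m+1)^{sH}$ sequences. To each we apply the second bound of Lemma~\ref{lem:moment}, with $E_h=I$ and $q=\lfloor m/H\rfloor$. For (E2), let $U$ be a binary mask of trace $s$. Then $Ub^h=M^\top a$ with $M=D_HW_H\cdots D_{h+1}W_{h+1}U$, and we apply the first bound with $q=\lceil2s\log m\rceil\le m/H$. Together these give
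\[
\Prob(\bad_D)\le H^2(m+1)^{sH}e^{-\lfloor m/H\rfloor}+Hm^se^{-2s\log m}\le e^{-s}.
\]
By (F3), the fraction of patterns that violate the trace condition is at most $He^{-2m/H^2}$.

Now fix $\bar x$ and return to its true pattern. By Lemma~\ref{lem:sign}, the probability that the conclusions of Lemma~\ref{lem:init} hold while (E1) or (E2) fails is at most $e^{-s}+He^{-2m/H^2}$. For (E3), condition on $x^{h-1}$ with $\|x^{h-1}\|\ge1$. The coordinates of $z^h$ are then independent Gaussians of variance at least $2/m$, and each lies in $[-\tau,\tau]$ with probability at most $\zeta^{2/3}$. By (F3), (E3) fails in layer $h$ with probability at most $e^{-m\zeta^{2/3}/3}$. The sum of these failure probabilities over $\net$ is at most $3H(3m)^pe^{-m^{2/3}/3}$. By \eqref{eq:params}, the claim follows. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 2: the forward pass.}
Let $x\in\sphere$ and $\theta\in B(R)$, and mark quantities computed at $(\theta,x)$ with a tilde. Write $\theta^h=W_h+\Delta_h$ and $\omega=\sum_h\|\Delta_h\|\le\sqrt H\,R$. Let $E_h$ be the mask of difference quotients of $\sigma$ between $z^h$ and $\tilde z^h$, taken equal to $D_h$ in coordinates where the two agree. Then $\tilde x^h-x^h=E_h(\tilde z^h-z^h)$. Put
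\[
e_1=W_1A(x-\bar x)+\Delta_1\tilde x^0,\qquad e_h=\Delta_h\tilde x^{h-1}\quad(h\ge2).
\]
We have $\tilde z^1-z^1=e_1$ and $\tilde z^h-z^h=W_hE_{h-1}(\tilde z^{h-1}-z^{h-1})+e_h$. Therefore
\begin{equation}\label{eq:forward}
\tilde z^h-z^h=\sum_{j\le h}J_{h,j}(E)\,e_j .
\end{equation}
We show by induction on $h$ that
\begin{equation}\label{eq:induct}
\|\tilde z^h-z^h\|\le K(3\omega+25/m)\le\zeta,\qquad\text{and that $E_h$ and $\tilde D_h$ are close.}
\end{equation}
Assume this for the layers before $h$, and note that $\|\tilde x^0-x^0\|\le5/m\le\zeta$. Then $\|\tilde x^j\|\le2+\zeta\le3$ for $0\le j<h$. So $\sum_{j\le h}\|e_j\|\le3\omega+25/m$, and (E1) and \eqref{eq:forward} give the norm bound. It follows that at most $\zeta^2/\tau^2=m\zeta^{2/3}$ coordinates of $\tilde z^h-z^h$ exceed $\tau$ in absolute value. Outside these and the coordinates counted in (E3), $\tilde z^h$ and $z^h$ have the same nonzero sign. There $E_h$, $\tilde D_h$ and $D_h$ agree, which completes the induction.

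For $\theta=\theta_1$ we have $\omega=0$, so $|f(\theta_1;x)-f(\theta_1;\bar x)|\le25K\|a\|/m\le1$.

\medskip\noindent\emph{Step 3: the backward pass.}
Since $v^h=J_{H,h}(D)^\top D_Ha$, (E1) gives $\|v^h\|\le3K\sqrt m$. Hence $\|\phi(x)\|_F\le6K\sqrt{Hm}\le CH\sqrt m$. Put
\[
r_H=(\tilde D_H-D_H)b^H,\qquad r_h=(\tilde D_h-D_h)b^h+\tilde D_h\Delta_{h+1}^\top\tilde v^{h+1}\quad(h<H).
\]
By \eqref{eq:backprop}, $\tilde v^H-v^H=r_H$ and $\tilde v^h-v^h=\tilde D_hW_{h+1}^\top(\tilde v^{h+1}-v^{h+1})+r_h$. Therefore
\[
\tilde v^j-v^j=\sum_{h\ge j}J_{h,j}(\tilde D)^\top r_h .
\]
Let $\mu=\max_j\|\tilde v^j-v^j\|$. The masks $\tilde D_h$ are close, so (E1) and (E2) give
\[
\mu\le CKH\sqrt{s\log m}+K\omega\,(3K\sqrt m+\mu).
\]
Here $K\omega\le\zeta/4\le1/4$ and $\zeta\sqrt m\le\sqrt s$, so $\mu\le CKH\sqrt{s\log m}$. By \eqref{eq:induct}, in each layer
\[
\|\tilde v^h(\tilde x^{h-1})^\top-v^h(x^{h-1})^\top\|_F\le3\mu+3K\zeta\sqrt m\le CKH\sqrt{s\log m}.
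\]
Summing squares over the layers and using $s\le Cm(HR)^{2/3}$, we get
\[
\|\nabla f(\theta;x)-\phi(x)\|_F\le CH^2\sqrt{s\log m}\le\delta.
\]
This proves \eqref{eq:stable}.

Finally, along the segment from $\theta'$ to $\theta$, every pre-activation is continuous with finitely many polynomial pieces. Apart from finitely many points, each is either nonzero or zero on a whole neighborhood. In both cases the chain rule holds, whatever the value of $\sigma'(0)$. So the derivative of $f$ along the segment is $\langle\nabla f,\theta-\theta'\rangle$ outside a finite set, and integrating gives \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Let $x_j^{H-1}$ and $v_j^H$ be computed at $(\theta_1,\bar x_j)$, and let $P$ be the matrix of cosines between the vectors $x_j^{H-1}$. It is positive semidefinite with unit diagonal. For $j\ne l$ we have $|P_{jl}|\le1-\gamma^2/32$ by Lemma~\ref{lem:init}(ii). For the lower bound on $P_{jl}$, use admissibility if $H=1$, and the nonnegativity of the vectors if $H\ge2$.

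Let $Q_{jl}=P_{jl}\,\kappa'(P_{jl})$. By (F4) and the Taylor series of the arcsine, which converges on $[-1,1]$,
\[
Q=\frac12P+\sum_{n\ge1}\alpha_nP^{\circ2n},\qquad \alpha_n=\frac{\binom{2n-2}{n-1}}{\pi\,4^{n-1}(2n-1)}\ge cn^{-3/2},
\]
where $P^{\circ2n}$ is the entrywise power. Every term is positive semidefinite by the Schur product theorem. For $n\ge16k/\gamma^2$, the off-diagonal entries of $P^{\circ2n}$ are at most $e^{-k}\le1/(2k)$, so $P^{\circ2n}\succeq I/2$ by Gershgorin's theorem. Summing over these $n$ gives $Q\succeq c\gamma k^{-1/2}I$.

The Gram matrix of the $\phi(x_j)$ is a sum of positive semidefinite matrices, one for each layer. By \eqref{eq:backprop} and Lemma~\ref{lem:init}(iii), the one for the last layer is
\[
\big(\langle v_j^H,v_l^H\rangle\langle x_j^{H-1},x_l^{H-1}\rangle\big)_{j,l}=\frac m2\,\Lambda(Q+Z)\Lambda,
\]
where $\Lambda=\diag(\|x_j^{H-1}\|)\succeq I$ and $|Z_{jl}|\le\epsilon$. By \eqref{eq:params}, $\|Z\|\le k\epsilon$ is at most half of our lower bound on $Q$. So the least eigenvalue is at least $cm\gamma k^{-1/2}\ge cm\gamma/k$.
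\end{proof}

\end{document}
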